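# The Concavity of Similarity-Sensitive Entropy: Dirac Reduction, Critical Dimensions, and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-sensitive entropy extends Shannon entropy to outcomes that resemble one another. Its uses in ecology and machine learning depend on concavity, but it has remained open which similarity kernels make it concave. For the standard kernel $e^{-\|x-y\|}$, to our knowledge, only the line was settled. We solve this problem. When a perturbation is measured relative to the kernel average that Cai et al. (2026) call the partition field, the curvature of the entropy becomes linear in the underlying measure. Concavity is therefore decided at Dirac masses, which gives an exact criterion. We deduce that the standard entropy is concave on Euclidean $\mathbb R^d$ exactly when $d\le5$, and on $\ell_1^d$ exactly when $d\le2$. The Cauchy kernel gives a concave entropy in every dimension, and no radial kernel with a lighter tail does so.

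## 1. Introduction

Given a similarity kernel $K$, the entropy

$$H_K(p)=-\int\log\Big(\int K(x,y)\,p(dy)\Big)\,p(dx)$$

measures how unlike the rest of the population a typical individual is (Ricotta & Szeidl, 2006; Leinster & Cobbold, 2012). Concavity says that pooling communities cannot lower their average entropy, a basic requirement on a diversity index (Lande, 1996). It is also what makes the associated divergence and mutual information nonnegative (Gallego-Posada et al., 2020). For which kernels is $H_K$ concave? In particular, is it concave for the canonical similarity $e^{-\|x-y\|}$ on Euclidean space?

Earlier results leave both questions open. Gallego-Posada et al. (2020) conjectured that it suffices for $K$ to be positive definite and to satisfy $K(x,z)\ge K(x,y)K(y,z)$. This would cover the canonical similarity in every dimension. Miller (2026) gave a counterexample to the general conjecture and proved concavity for the one-dimensional Laplace kernel. We know of no earlier characterization, and of no resolution in any Euclidean dimension $d\ge2$.

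The same functional arises in contrastive learning. Cai et al. (2026) express the large-batch InfoNCE loss through a *partition field*, the kernel average of the representation law. Their cross-entropy term is $H_K$ up to a constant. In their two-modality energy, they freeze the field acting on one population and show that the infimum is approached by concentrating that population's free mass into spikes. Our treatment of the second variation resembles this argument. With the *relative change* of the partition field held fixed, the curvature of $H_K$ is linear in the population, so its worst case is a single spike.

**Contributions.** We prove (i) a necessary and sufficient condition for concavity, valid for every similarity kernel; (ii) the sharp thresholds $d=5$ for the Euclidean metric and $d=2$ for the $\ell_1$ metric; (iii) concavity in all dimensions for reciprocal kernels of negative type, with an optimal tail exponent; and (iv) consequences for divergences and equilibria, including the nonconvexity of the cosine InfoNCE uniformity energy at every positive temperature.

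## 2. Problem Setup

**Kernels and populations.** Let $\mathcal Z$ be a metric space. All measures are finite, Borel and compactly supported, and $\mathcal P(\mathcal Z)$ denotes the probability measures among them. A kernel is *positive semidefinite* (PSD) if each of its finite Gram matrices is PSD.

**Assumption 2.1 (Similarity kernel).** The kernel $K:\mathcal Z\times\mathcal Z\to(0,1]$ is continuous and symmetric, and $K(x,x)=1$.

This assumption holds throughout. We call $K$ *separating* if $\iint K\,d\nu\,d\nu>0$ for every nonzero signed measure $\nu$.

**Definition 2.1 (Partition field and entropy).** For a signed measure $h$ and $p\in\mathcal P(\mathcal Z)$, set

$$\Gamma_h(x):=\int K(x,y)\,h(dy),\qquad H_K(p):=-\int\log\Gamma_p\,dp .$$

**Second variation.** Concavity always refers to mixtures $p_t=(1-t)p_0+tp_1$.

**Definition 2.2 (Relative field and curvature).** The *relative field* of $h$ at $p$ is $\phi:=\Gamma_h/\Gamma_p$. The *curvature* is

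$$\mathcal C_p(h):=2\int\phi\,dh-\int\phi^2\,dp. \tag{1}$$

Direct differentiation gives $-\frac{d^2}{dt^2}H_K(p_t)=\mathcal C_{p_t}(p_1-p_0)$.

## 3. General Kernels: Reduction to Dirac Masses

The curvature depends nonlinearly on $p$, so concavity appears to require a separate test at every population. We show that point masses suffice. The proof is in App. B.

**Definition 3.1 (Anchored kernel).** For $o\in\mathcal Z$, let

$$A_o(x,y):=K(x,y)\Big(\frac1{K(x,o)}+\frac1{K(y,o)}\Big)-K(x,o)K(y,o)-1 .$$

For a finitely supported signed measure $g$, viewed as a vector, (1) gives

$$\mathcal C_{\delta_o}(g)=g^\top A_o\,g+\Big(\sum_xg(x)\Big)^2. \tag{2}$$

**Theorem 3.1 (Dirac criterion).** *The entropy $H_K$ is concave on $\mathcal P(\mathcal Z)$ if and only if $A_o$ is PSD for every $o\in\mathcal Z$.*

*In that case $K$ is PSD. Moreover, let $p$ and $h$ be supported in a finite set $F$, with relative field $\phi$. Then for each $o\in F$ there is a signed measure $g_o$ on $F$ whose relative field at $\delta_o$ equals $\phi$ on $F$, and*

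$$\mathcal C_p(h)=\sum_{o\in F}p(o)\,\mathcal C_{\delta_o}(g_o). \tag{3}$$

> **Takeaway 1 (Where concavity is decided).** If concavity fails, it fails arbitrarily close to a population of one type. For $n$ types, it can be decided by $n$ semidefiniteness tests.

## 4. Geometric Kernels: Critical Dimensions and Heavy Tails

We now evaluate the criterion for the main geometric families. Proofs are in App. C.

### 4.1 Exponential Kernels and Critical Dimensions

**Theorem 4.1 (Euclidean threshold).** *Let $\tau>0$ and $K(x,y)=e^{-\|x-y\|_2/\tau}$ on $\mathbb R^d$. If $d\le5$, then $H_K$ is strictly concave, and*

$$\mathcal C_p(h)\ge\frac1{13}\int\Big(\frac{\Gamma_h}{\Gamma_p}\Big)^2dp .$$

*If $d\ge6$, then $H_K$ is not concave.*

**Remark 4.1 (Why five).** A distant anchor tilts the kernel exponentially. The tilt rotates its Fourier transform through angles up to $(d+1)\pi/12$, and the criterion requires a nonnegative real part. Dimension five is exactly borderline, so anchors at finite distance must be treated through an exact identity.

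**Theorem 4.2 ($\ell_1$ threshold).** *Let $\tau>0$ and $K(x,y)=e^{-\|x-y\|_1/\tau}$ on $\mathbb R^d$. Then $H_K$ is strictly concave for $d\le2$ and is not concave for $d\ge3$.*

### 4.2 Reciprocal Kernels and Dimension-Free Concavity

A *dissimilarity* is a continuous symmetric function $\psi\ge0$ that vanishes on the diagonal. It has *negative type* if $g^\top\psi\,g\le0$ for every finitely supported $g$ of total mass zero.

**Theorem 4.3 (Reciprocal kernels).** *Let $K_\tau=(1+\psi/\tau)^{-1}$. Then $H_{K_\tau}$ is concave for every $\tau>0$ if and only if $\psi$ has negative type. In that case, concavity is strict whenever $K_\tau$ is separating.*

**Corollary 4.1 (Critical tail).** *If $K=f(\|x-y\|_2)$ gives a concave entropy in every dimension, then $f(\sqrt2R)\ge f(R)/2$ for all $R>0$. In particular, $f(R)$ is not $o(R^{-2})$. For $0<\alpha\le2$ and $\beta>0$, the kernel*

$$(1+\|x-y\|_2^\alpha)^{-\beta/\alpha}$$

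*gives a concave entropy in every dimension if and only if $\beta\le2$, and concavity is then strict.*

The endpoint $\alpha=\beta=2$ is the Cauchy kernel used by t-SNE (van der Maaten & Hinton, 2008).

**Consequences for divergences and equilibria.** The divergence of Gallego-Posada et al. (2020) is

$$D_K(p\|q):=1+\int\log\frac{\Gamma_p}{\Gamma_q}\,dp-\int\frac{\Gamma_p}{\Gamma_q}\,dq .$$

It is finite even when $p$ and $q$ have disjoint supports.

**Corollary 4.2 (Positivity and uniqueness).** *Suppose $H_K$ is strictly concave. Then $D_K(p\|q)>0$ for $p\ne q$. Also, for each nonempty compact $S\subset\mathcal Z$ and each continuous potential $U$ on $S$, the energy $\int U\,dp-H_K(p)$ has a unique minimizer in $\mathcal P(S)$.*

*If $H_K$ is not concave, then $D_K$ takes negative values, and some potential on a finite set has more than one minimizer.*

> **Takeaway 2 (Choosing a kernel).** Exponential similarity gives a valid divergence only in low dimensions. Validity in every dimension requires a heavy tail, and the inverse-square tail is the lightest possible.

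## 5. Examples

**A thirteen-point counterexample.** Take a star with center $o$ and $m$ leaves. Let the similarity be $k\in(0,1)$ between the center and a leaf, and $k^2$ between distinct leaves. The multiplicative triangle inequality holds. The matrix is positive definite, because its Schur complement at $o$ is $(1-k^2)I$. For $g$ uniform on the leaves,

$$g^\top A_o\,g=\frac{2(1-k^2)}{mk}-(1-k)^2 .$$

At $m=12$ and $k=2/5$, this equals $-1/100$. The general conjecture thus fails already for a tree metric.

**Cosine similarity fails at every temperature.** Let $K(x,y)=e^{(\langle x,y\rangle-1)/\tau}$ on $\mathbb S^{d-1}$, with $d\ge2$. On a great circle, write $K=k(s-t)$ and $b=1/k$. If $H_K$ were concave, Theorem 3.1 would make $k(s-t)(b(s)+b(t))$ PSD. Testing on the Fourier modes $n$ and $n+1$ would give

$$\hat b_1^{\,2}\,(\hat k_n+\hat k_{n+1})^2\le4\,\hat b_0^{\,2}\,\hat k_n\hat k_{n+1}.$$

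In terms of modified Bessel functions, $\hat k_n=e^{-1/\tau}I_n(1/\tau)>0$ and $\hat b_1=-e^{1/\tau}I_1(1/\tau)\ne0$. The power series of $I_n$ gives $\hat k_{n+1}/\hat k_n\le1/(2\tau(n+1))$, so the inequality fails for large $n$. The strict convexity that Cai et al. (2026) prove for their intrinsic energy therefore does not extend to the kernel-smoothed energy at any $\tau>0$.

## 6. Related Work

**Similarity-sensitive diversity.** Maximizers of $H_K$ are studied by Leinster & Meckes (2016), Leinster & Roff (2021) and, for low-dimensional balls, Dajani (2026). Those analyses do not require concavity. The closest work on concavity is that of Gallego-Posada et al. (2020) and Miller (2026), described in §1. For Rao's quadratic entropy, concavity is classically equivalent to negative type (Rao, 1982; Lau, 1985). Theorem 4.3 is a logarithmic counterpart of that fact.

**Contrastive and particle energies.** The functional $-H_K$ is, up to a constant, the uniformity term of Wang & Isola (2020) and the regularized entropy of Carrillo et al. (2019). Cai et al. (2026) analyze its low-temperature limit and the extremal geometry of its two-population version (their Prop. 4.1). We use their partition-field terminology and study curvature at a fixed kernel, where our Dirac reduction resembles their reduction to spikes.

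**Weighted positivity.** If $K$ is the fundamental solution of an operator $L$, then $\mathcal C_{\delta_o}$ is formally $2\int(L\phi)\,\phi\,K(\cdot,o)-\phi(o)^2$. Positivity of this integral is the condition that Maz'ya (2002) uses for boundary regularity, where dimension thresholds also occur. Eilertsen (2000) proved it for a range of fractional Laplacians, including those with kernels $|x|^{-\beta}$ for $\beta\le2$, which parallels Corollary 4.1. The Sobolev description of $e^{-\|x-y\|}$ is used by Meckes (2015) and Barceló & Carbery (2018). Exponential conjugation is standard in heat-kernel estimates (Davies, 1995). We connect weighted positivity to entropy and prove the inequality needed for $(1-\Delta)^3$ on $\mathbb R^5$.

## 7. Conclusion

Concavity of similarity-sensitive entropy is equivalent to positivity of one explicit kernel at each point. This criterion determines the critical dimensions for the Euclidean and $\ell_1$ similarities, and the critical tail for dimension-free concavity. It also identifies closed-form entropies with positive divergences and unique equilibria at every temperature.

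## Appendix A. A Reduction Lemma

**Lemma A.1 (Finite supports and strictness).** *Fix $c>0$, and consider the inequalities*

$$\mathcal C_p(h)\ge0,\qquad \mathcal C_p(h)\ge c\int\phi^2dp,\qquad \mathcal C_p(h)\ge\iint K(x,y)^2\big(\phi(x)-\phi(y)\big)^2\,p(dx)\,p(dy).$$

*If one of them holds for all finitely supported $p$ and $h$, then it holds for all $p$ and $h$, and $H_K$ is concave. If the second or third holds and $K$ is separating, then $H_K$ is strictly concave.*

**Proof.** Approximate $p$ and the positive and negative parts of $h$ weakly by finitely supported measures in one compact set. On that set, $K$ is uniformly continuous and bounded away from zero. The partition fields and relative fields therefore converge uniformly, and every integral above converges. Concavity follows from the formula after (1).

For strictness, let $h=p_1-p_0$ and suppose $\mathcal C_{p_t}(h)=0$ for some $0<t<1$. Either of the last two inequalities forces $\phi$ to equal a constant $\kappa$ almost everywhere for $p_t$. Then $\nu:=h-\kappa p_t$ satisfies $\nu\ll p_t$, and $\Gamma_\nu=0$ almost everywhere for $p_t$. Hence $\iint K\,d\nu\,d\nu=0$, so $\nu=0$. Comparing total masses gives $\kappa=0$, and thus $p_0=p_1$. ∎

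## Appendix B. Proof of Theorem 3.1

> **Proof intuition.** For fixed $\phi$, the equation $\Gamma_h=\phi\,\Gamma_p$ is linear in the pair $(p,h)$, and so is (1). Splitting $p$ into atoms therefore splits the curvature.

**Step 1: Necessity.** Let $F\ni o$ be finite, and let $h$ be supported in $F$ with total mass zero. Concavity gives $\mathcal C_p(h)\ge0$ for every $p$ with support $F$. Letting $p\to\delta_o$ and using (2) gives $h^\top A_oh\ge0$. Every vector on $F$ differs from such an $h$ by a multiple of $\delta_o$, and $A_o(o,\cdot)=0$. Hence $A_o$ is PSD.

**Step 2: The range of $K$ is invariant.** Now assume that every $A_o$ is PSD, and restrict all kernels to a finite set $F$. For $o\in F$, let $k_o=K(\cdot,o)$ and $E_o=\operatorname{diag}(1/k_o)$. Then

$$M_o:=E_oK+KE_o-k_ok_o^\top=A_o+\mathbf 1\mathbf 1^\top$$

is PSD. If $Kv=\lambda v$ with $v\ne0$, then $0\le v^\top M_ov\le2\lambda\,v^\top E_ov$. So $K$ is PSD.

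Suppose $Kv=0$. Then $k_o^\top v=0$ and $v^\top M_ov=0$. Hence $M_ov=0$, which says that $KE_ov=0$. Thus $\ker K$ is invariant under $E_o$, and therefore under $E_o^{-1}$. It is then invariant under $\sum_op(o)E_o^{-1}=\operatorname{diag}(\Gamma_p)$ and its inverse. These matrices are symmetric, so they also preserve $\operatorname{ran}K=(\ker K)^\perp$.

**Step 3: Decomposition.** By Step 2, both $\phi=Kh/\Gamma_p$ and the pointwise product $k_o\phi$ lie in $\operatorname{ran}K$. Choose $g_o$ with $Kg_o=k_o\phi$. Its relative field at $\delta_o$ is $\phi$, and

$$K\Big(\sum_op(o)g_o-h\Big)=\Gamma_p\,\phi-Kh=0 .$$

Since $\phi\perp\ker K$, it follows that $h^\top\phi=\sum_op(o)\,g_o^\top\phi$. Therefore

$$\mathcal C_p(h)=\sum_op(o)\big(2g_o^\top\phi-\phi(o)^2\big)=\sum_op(o)\,\mathcal C_{\delta_o}(g_o).$$

Each term is nonnegative by (2), and Lemma A.1 gives concavity. ∎

## Appendix C. Proofs for Geometric Kernels

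### C.1 Proof of Theorem 4.1

> **Proof intuition.** In dimension five, the inverse of the kernel is $(1-\Delta)^3$. After conjugation by $e^{|x|/2}$, the first term of the curvature splits into two nonnegative forms. A one-dimensional Cauchy–Schwarz estimate shows that together they dominate the second term.

By scaling we take $\tau=1$. Concavity and the curvature bound pass to subsets, so it suffices to treat $d=6$ and $d=5$.

**Part I. Failure in dimension six.** Suppose $H_K$ is concave. Then $K(x,y)\big(K(x,o)^{-1}+K(y,o)^{-1}\big)$ is PSD for every $o$. Multiply it by $\sqrt{K(x,o)K(y,o)}$, take $o=-Re_1$, and let $R\to\infty$. It follows that the integrable function $e^{-|z|}\cosh(z_1/2)$ is positive definite, so its Fourier transform is nonnegative.

The standard formula

$$\int_{\mathbb R^d}e^{-|z|}e^{-i\zeta\cdot z}dz=c_d\,(1+\zeta\cdot\zeta)^{-(d+1)/2},\qquad c_d=\int_{\mathbb R^d} e^{-|z|}dz, \tag{4}$$

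extends analytically to $|\operatorname{Im}\zeta|<1$, with the principal branch. The transform in question is therefore

$$c_6\operatorname{Re}\big(\tfrac34+|\xi|^2+i\xi_1\big)^{-7/2}.$$

At $\xi=\frac{\sqrt3}2e_1$, the base equals $\sqrt3\,e^{i\pi/6}$. The transform there has the sign of $\cos(7\pi/12)<0$, a contradiction.

**Part II. Dimension five.** Let $g$ be finitely supported, and put $r=|x|$ and $\phi=e^{r}\Gamma_g$. We prove

$$\sum_xg(x)\phi(x)\ge\tfrac7{13}\,\phi(0)^2. \tag{5}$$

This suffices. By translation invariance, (5) gives $\mathcal C_{\delta_o}(g)\ge\frac1{13}\phi(o)^2$ at every anchor $o$, where $\phi$ is the relative field at $\delta_o$. As in Step 1 of App. B, every $A_o$ is then PSD. Identity (3) gives the stated bound for finite supports. The kernel is separating by (4), so Lemma A.1 completes the proof.

**Step 1: Conjugation.** Write $W^j=W^{j,2}(\mathbb R^5)$, let $\langle\cdot,\cdot\rangle$ be the $L^2$ product, and let $\omega=|\mathbb S^4|$. Set

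$$a=\tfrac34,\qquad P=a-\Delta,\qquad D=\partial_r+\tfrac2r,\qquad \mathfrak p(F,G)=\int(\nabla F\cdot\nabla G+aFG).$$

The Hardy and Rellich inequalities on $\mathbb R^5$ state that $\|v/r\|_2\le\frac23\|\nabla v\|_2$ and $\|v/r^2\|_2\le\frac45\|\Delta v\|_2$. They show that $D:W^1\to L^2$ and $D:W^2\to W^1$ are bounded, and that multiplication by $e^{\pm r/2}$ preserves $W^3_{\rm loc}$. Integration by parts gives $\langle DF,G\rangle=-\langle F,DG\rangle$ on $W^1$. Direct calculation gives

$$(1-\Delta)(e^{\mp r/2}v)=e^{\mp r/2}(P\pm D)v,$$

$$\int\Big(FG+\nabla(e^{-r/2}F)\cdot\nabla(e^{r/2}G)\Big)=\mathfrak p(F,G)+\langle DF,G\rangle .$$

By (4), $\Gamma_g\in W^3$ and $(1-\Delta)^3\Gamma_g=24\omega\,g$. Its derivatives of order at most three are $O(e^{-r})$ at infinity, so $w:=e^{r/2}\Gamma_g$ lies in $W^3$. Note that $w(0)=\phi(0)$.

Test the equation for $\Gamma_g$ against $e^{r/2}v\in W^3$, where $v\in C_c^\infty$. The two identities above yield

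$$24\omega\sum_xg(x)e^{|x|/2}v(x)=\mathfrak p\big((P+D)w,(P-D)v\big)+\big\langle D(P+D)w,(P-D)v\big\rangle .$$

Both sides are continuous in $v\in W^3$, because $W^3$ embeds in the bounded continuous functions. We may thus take $v=w$. Skew-symmetry of $D$ then gives

$$24\omega\sum_xg(x)\phi(x)=Q(w):=\mathfrak p(Pw,Pw)-\mathfrak p(Dw,Dw)+2\langle Pw,D^2w\rangle. \tag{6}$$

It remains to bound $Q(w)$ below for arbitrary $w\in W^3$.

**Step 2: Two nonnegative forms.** Use the unitary Fourier transform. Since $(t+a)^3=(t+a)(t-a)^2+3t(t+a)$, we have $Q=Q_0+Q_1$, where

$$Q_0(w)=\int(|\xi|^2+a)(|\xi|^2-a)^2|\hat w|^2d\xi\ge0,$$

$$Q_1(w)=\langle Pw,-3\Delta w+2D^2w\rangle-\mathfrak p(Dw,Dw).$$

The form $Q_1$ is continuous on $W^2$. The space $C_c^\infty(\mathbb R^5\setminus\{0\})$ is dense in $W^2$, because cutting off a smooth function at radius $\varepsilon$ changes it by $O(\varepsilon^{1/2})$ in that norm. So we may compute $Q_1$ on finite sums of functions $r^{-2}y(r)Y$. Here $y\in C_c^\infty(0,\infty)$, and $Y$ runs through an orthonormal basis of spherical harmonics. Distinct harmonics contribute separately.

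If $Y$ has degree $\ell$, put $\lambda=(\ell+1)(\ell+2)\ge2$ and $V=\lambda/r^2$. Then $D$ acts as $y\mapsto y'$, and $-\Delta$ acts as $y\mapsto-y''+Vy$. The contribution to $Q_1$ is

$$\begin{aligned}
&\int_0^\infty\Big[(-y''+Vy+ay)(-y''+3Vy)-(y'')^2-(V+a)(y')^2\Big]dr\\
&\quad=\int_0^\infty\Big[3V(y')^2+(3V^2-2V''+3aV)\,y^2\Big]dr\\
&\quad=3\lambda\int_0^\infty\Big[(z')^2+(\lambda-2)\frac{z^2}{r^2}+az^2\Big]dr,\qquad z:=y/r .
\end{aligned} \tag{7}$$

The last line uses $\int(z')^2=\int(y')^2r^{-2}-2\int y^2r^{-4}$. Hence $Q_1\ge0$ on $W^2$.

**Step 3: Radial reduction.** The form $Q$ is nonnegative and rotation invariant. Averaging $w$ over rotations therefore does not increase $Q$, and it preserves $w(0)$. By density, we may assume that $w$ is a radial Schwartz function.

With $\lambda=2$, formula (7) becomes

$$Q_1(w)=6\omega\int_0^\infty r^2\big((w')^2+aw^2\big)dr .$$

Both sides are continuous on radial $W^2$ by Hardy's inequality, so this also holds when $w(0)\ne0$.

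Let $u_0(k)$ be the unitary Fourier transform of the same radial profile regarded on $\mathbb R^3$. The dimension recurrence for radial transforms gives $\hat w(k)=-u_0'(k)/k$ on $\mathbb R^5$. Plancherel's theorem and Fourier inversion on $\mathbb R^3$ now give

$$Q(w)=\omega\int_0^\infty k^2(k^2+a)\big[(k^2-a)^2(u_0')^2+6u_0^2\big]dk,\qquad w(0)=\sqrt{\tfrac2\pi}\int_0^\infty k^2u_0\,dk .$$

Set $u(s)=u_0(\sqrt a\,s)$ and $m(s)=s^2(s^2+1)$, and define

$$E=\int_0^\infty m\big[(s^2-1)^2(u')^2+8u^2\big]ds,\qquad I=\int_0^\infty s^2u\,ds .$$

Since $6=8a$,

$$Q(w)=\omega\,a^{7/2}E,\qquad w(0)^2=\tfrac2\pi\,a^3I^2. \tag{8}$$

**Step 4: Control of the value at the anchor.** Let $\sigma=0$ on $[0,1]$, and let $\sigma(s)=(s^2-1)(2s-1)/6$ for $s\ge1$. Integration by parts gives

$$I=\int_0^\infty(s^2-\sigma')u\,ds-\int_0^\infty\sigma u'\,ds .$$

For $s>1$ we have $s^2-\sigma'=(s+1)/3$. Cauchy–Schwarz gives $I^2\le JE$, where

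$$\begin{aligned}
J&=\int_0^\infty\Big[\frac{\sigma^2}{m\,(s^2-1)^2}+\frac{(s^2-\sigma')^2}{8m}\Big]ds\\
&=\frac18\int_0^1\frac{s^2\,ds}{s^2+1}+\frac1{72}\int_1^\infty\frac{9s^2-6s+3}{s^2(s^2+1)}\,ds\\
&=\frac{12-\frac{3\pi}4-3\log2}{72}<0.1051 .
\end{aligned}$$

By (8),

$$\frac{Q(w)}{24\omega}\ge\frac{\pi\sqrt3}{96J}\,w(0)^2\ge0.539\,w(0)^2\ge\tfrac7{13}\,w(0)^2 .$$

Together with (6), this proves (5). ∎

### C.2 Proof of Theorem 4.2

> **Proof intuition.** The kernel is a tensor product. The criterion reduces to a spectral integral for a single operator on the line.

Take $\tau=1$, $o=0$ and $a=3/4$.

**Step 1: One coordinate.** Give the complex space $\mathcal V=W^{1,2}(\mathbb R)$ the inner product $(w,v)=\frac12\int(w'\bar v'+aw\bar v)$. Let $\eta\in\mathcal V$ represent evaluation at $0$. Define a bounded self-adjoint operator $T$ by

$$(iTw,v)=\tfrac14\int\operatorname{sgn}(x)\,(w'\bar v-w\bar v') .$$

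Let $w_y(x)=e^{|x|/2-|x-y|}$. Testing $(1-\partial_x^2)e^{-|x-y|}=2\delta_y$ against $e^{|x|/2}\bar v$ gives

$$\big((1+iT)w_y,v\big)=e^{|y|/2}\,\overline{v(y)}. \tag{9}$$

The operator $1+iT$ is invertible, so (9) shows that the $w_y$ span a dense subspace.

**Step 2: The spectral measure of $\eta$.** For real $t$, the substitution $w=e^{it|x|/2}v$ gives

$$\big((1-tT)w,w\big)=\tfrac12\int\big(|v'|^2+(a-t^2/4)|v|^2\big).$$

Taking $t=\pm\sqrt3$ shows that $\|T\|\le1/\sqrt3$. For $|t|<\sqrt3$, the minimum of this form subject to $v(0)=1$ is $\sqrt{a-t^2/4}$. Therefore

$$\big((1-tT)^{-1}\eta,\eta\big)=\frac1{\sqrt{a-t^2/4}}=\frac2{\sqrt3}\cdot\frac1\pi\int_0^\pi\frac{d\theta}{1-t\cos\theta/\sqrt3}.$$

By comparison of moments, the spectral measure of $\eta$ is $2/\sqrt3$ times the law of $\cos\theta/\sqrt3$, with $\theta$ uniform on $[0,\pi]$.

**Step 3: Tensor products.** For finitely supported complex $g$, let $w=\sum_yg(y)\,w_{y_1}\otimes\dots\otimes w_{y_d}$. These vectors are dense in $\mathcal V^{\otimes d}$. By (9), the Hermitian extension of $\mathcal C_{\delta_0}$ is

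$$2(B_dw,w)-|(w,\eta^{\otimes d})|^2,\qquad B_d:=\operatorname{Re}\prod_{j=1}^d(1+iT_j),$$

where $T_j$ acts on the $j$th factor. Both $B_2=1-T_1T_2$ and $B_3=1-T_1T_2-T_1T_3-T_2T_3$ are nonnegative.

By the spectral theorem, for $d=2,3$ the best constant in $|(w,\eta^{\otimes d})|^2\le\gamma_d\,(B_dw,w)$ is

$$\gamma_d=\Big(\frac2{\sqrt3}\Big)^d\,\mathbb E\Big[\Big(1-\frac13\sum_{i<j}c_ic_j\Big)^{-1}\Big],$$

where the $c_i=\cos\theta_i$ are independent. By Theorem 3.1 and (2), concavity is equivalent to $\gamma_d\le2$.

For $d=2$, symmetry gives $\gamma_2=\frac43\,\mathbb E[(1-c_1^2c_2^2/9)^{-1}]\le\frac32$. Thus $\mathcal C_{\delta_0}(g)\ge\frac13\phi(0)^2$. The kernel has a positive Fourier transform and is therefore separating. Identity (3) and Lemma A.1 give strict concavity.

For $d=3$, we use the evaluation of Watson (1939):

$$\mathbb E\Big[\frac1{3-c_1c_2-c_1c_3-c_2c_3}\Big]=\frac{3\,\Gamma(1/3)^6}{2^{14/3}\pi^4}=0.4482\ldots,$$

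where $\Gamma$ is Euler's function. Hence $\gamma_3=\frac8{\sqrt3}\times0.4482\ldots>2.07$, and concavity fails. The other dimensions follow by restriction. ∎

### C.3 Proof of Theorem 4.3

Suppose $\psi$ has negative type, and absorb $\tau$ into $\psi$. By Schoenberg's theorems (Berg et al., 1984, Ch. 3), the kernels $e^{-t\psi}$ for $t>0$ and

$$G_o(x,y):=\psi(x,o)+\psi(y,o)-\psi(x,y)$$

are PSD. Hence $K=\int_0^\infty e^{-t}e^{-t\psi}dt$ is PSD. So is its Schur complement $S_o(x,y):=K(x,y)-K(x,o)K(y,o)$. Since

$$\frac1{K(x,o)}+\frac1{K(y,o)}=\frac1{K(x,y)}+1+G_o(x,y),$$

we obtain $A_o(x,y)=S_o(x,y)+K(x,y)G_o(x,y)$. This is PSD by the Schur product theorem, so $H_K$ is concave.

For strictness, note that $S_o(x,x)\le1$. With $g_o$ as in Theorem 3.1, Cauchy–Schwarz gives, for each $x\in F$,

$$\mathcal C_{\delta_o}(g_o)\ge g_o^\top S_og_o\ge\big((S_og_o)(x)\big)^2=K(x,o)^2\big(\phi(x)-\phi(o)\big)^2 .$$

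Average over $x$ and $o$ under $p$, and apply (3) and Lemma A.1.

Conversely, concavity makes every $K_\tau$ PSD by Theorem 3.1. If $g$ has total mass zero, then $0\le\tau\,g^\top K_\tau g\to-g^\top\psi\,g$ as $\tau\to\infty$. So $\psi$ has negative type. ∎

### C.4 Proof of Corollary 4.1

Let $g$ be uniform on the points $Re_1,\dots,Re_d$. Then

$$g^\top A_0\,g=\frac2{f(R)}\Big(\frac1d+\frac{d-1}d\,f(\sqrt2R)\Big)-f(R)^2-1 .$$

If this is nonnegative for every $d$, then $f(\sqrt2R)\ge f(R)/2$. So $R^2f(R)$ is nondecreasing along $R=2^{j/2}$ and cannot tend to zero. For the stated family, $f(\sqrt2R)/f(R)\to2^{-\beta/2}$, which forces $\beta\le2$.

Now let $\beta\le2$. The function $b(s)=(1+s^{\alpha/2})^{\beta/\alpha}$ is positive on $(0,\infty)$ and holomorphic off $(-\infty,0]$. It maps the upper half-plane into itself, since its argument there lies in $(0,\beta\pi/2)$. Every such function is a Bernstein function (Schilling et al., 2012, Thm. 6.2).

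Bernstein functions vanishing at zero preserve negative type (Berg et al., 1984, Ch. 3). Thus $b(\|x-y\|_2^2)-1$ has negative type, as observed by Schlather & Moreva (2017). Finally, $1/b$ is completely monotone and tends to zero. The kernel is therefore a mixture of Gaussians, and so is separating. Theorem 4.3 applies. ∎

### C.5 Proof of Corollary 4.2

Let $\Phi=-H_K$. Its first variation is $\Phi'(q)[h]=\int\log\Gamma_q\,dh+\int(\Gamma_h/\Gamma_q)\,dq$. Hence

$$D_K(p\|q)=\Phi(p)-\Phi(q)-\Phi'(q)[p-q].$$

Strict convexity of $\Phi$ gives positivity of $D_K$ and uniqueness of minimizers. Minimizers exist because the energ is weakly continuous on the compact set $\mathcal P(S)$.

If $H_K$ is not concave, Theorem 3.1 shows that $\Phi$ is nonconvex on some finite simplex. It then has negative second derivative at an interior point $q$, in some direction $h$ of total mass zero. So $D_K(q+th\|q)<0$ for small $t\ne0$.

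At the same point, $\Phi$ strictly exceeds its convex envelope. Choose an affine function $\ell$ supporting the envelope at $q$. By Carathéodory's theorem, $q$ is a convex combination of points where $\Phi=\ell$, and $q$ is not one of these points. Thus $\Phi-\ell$ has at least two minimizers. On the simplex, $-\ell(p)=\int U\,dp$ for some potential $U$. ∎

## Appendix D. Limitations

The results concern the order-one entropy, strictly positive kernels and compactly supported measures. The linearity behind (3) comes from the logarithm, and we make no claim about other diversity orders. Theorem 3.1 applies to every norm, but we have determined the critical dimension only for $\ell_1$ and $\ell_2$. The constant $1/13$ is not optimized.
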